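\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Trial}{\mathsf{Trial}}
\newcommand{\Roll}{\mathsf{Roll}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf Simulation Bounds for Deeply Nested Expectations with Lipschitz Links}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A repeatedly nested expectation alternates conditional expectations with nonlinear maps, called links. For general Lipschitz links, the known estimators need a number of simulator calls that is exponential in the depth $H$. In this paper, we determine whether this is necessary. For bounded, real-valued, $1$-Lipschitz links it is not: we reach accuracy $\eps$ with $(2/\eps)^{O(\log 2H)}$ calls, which is polynomial in $H$ at every fixed accuracy. The links need not be smooth, convex or monotone, and the state space is arbitrary. For vector-valued links it is necessary: with $O(H^2)$ coordinates, every algorithm needs $2^{H-1}/3$ calls at constant accuracy. It follows that planning in a Markov decision process with exogenous inputs has quasi-polynomial cost with two endogenous states, and exponential cost with polynomially many.
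\end{abstract}

\section{Introduction}

Nested Monte Carlo estimates quantities in which a nonlinear function is applied to a conditional expectation, and the result is averaged again. Such quantities arise in probabilistic programming, Bayesian experimental design and planning \citep{rainforth2018,syed2023}. In sequential problems the construction is repeated once per period:
\[
V_h=\phi_h\big(E[V_{h+1}\mid \mathcal F_h]\big),\qquad h=1,\dots,H,
\]
where the \emph{link} $\phi_h$ may depend on the history up to time $h$. For a fixed depth $H$, multilevel methods nearly attain the Monte Carlo cost $\eps^{-2}$. However, they branch at every level, so their cost is exponential in $H$. \citet{chen2026} removed this dependence at fixed accuracy for optimal stopping, where $\phi_h(q)=\max\{z_h,q\}$. Their argument rests on the martingale duality of that particular link.

In this paper we ask whether exponential cost in the depth is unavoidable for \emph{general} links. Links that magnify differences can turn an exponentially small change in a mean into a constant one, so the question concerns $1$-Lipschitz links. We show that the answer depends on whether the recursion carries a number or a vector.

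For real-valued links we give an algorithm of cost $(2/\eps)^{O(\log 2H)}$. Its starting point is the change-of-measure argument of \citet{xu2023}, developed for regret analysis under recursive optimized certainty equivalents. They replace a nonlinear one-step operator by the transition kernel reweighted with a derivative of that operator. They then unroll the resulting linear recursion and control the product of the weights. Their replacement is an inequality that follows from concavity, and their weights have mean one. Our links are not concave, and our weights are signed and at most one in absolute value, so the reweighted kernel loses mass. We use this lost mass in two ways.
\begin{enumerate}
\item[(a)] \emph{It pays for the linearization error.} After smoothing at scale $\delta$, the curvature of a link is at most $1/\delta$ times the mass lost there. The total mass lost along a trajectory is at most one, so the errors do not add up over $H$ steps. About $\log H\cdot\log(1/\eps)$ Newton steps then suffice.
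\item[(b)] \emph{It pays for the simulation.} A Newton step is a rollout that is absorbed at the rate at which mass is lost. We arrange that the expected work at a state is proportional to that rate. Each Newton step then multiplies the cost by an absolute constant.
\end{enumerate}

For vector-valued links we prove an exponential lower bound. It holds for links that only take maxima of coordinates, and even when the transition kernel is known.

\subsection{Related Work}

We review the closest results here and compare the bounds in Section~\ref{sec:examples}.

\citet{rainforth2018} analyze plain nested Monte Carlo, whose cost is $\eps^{-\Theta(H)}$. For Lipschitz links, \citet{syed2023} bring the exponent of $1/\eps$ arbitrarily close to $2$, with a factor exponential in $H$. \citet{beck2023} treat discounted fixed-point equations by multilevel Picard iteration. Their cost is polynomial in $1/\eps$, with an exponent that grows with the effective horizon. To our knowledge, no bound subexponential in the depth was available for general Lipschitz links.

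More is known under convexity. Besides \citet{chen2026}, \citet{cetin2025} give a policy for online stochastic packing whose number of simulated paths per decision is independent of the horizon and exponential in a power of $1/\eps$. For general Markov decision processes (MDPs), \citet{kearns2002} prove an exponential lower bound in which the actions select among exponentially many states. In our lower bound the actions control only $O(H^2)$ states.

Several of our tools are classical. The outer loop is a path-following Newton method \citep{nesterov1994}, and property (a) is a form of generalized self-concordance \citep{bach2010}. \citet{grill2019} linearize a smooth Bellman operator inside a recursive planner. Estimating successive residual corrections by absorbed random walks goes back to \citet{halton1962}. The early exits in our algorithm are squeeze steps, as in rejection sampling \citep{devroye1986}. The hard instance combines the sum-check protocol \citep{lund1992} with secret sharing \citep{shamir1979}. The latter was used to hide the root of a tree by \citet{mossel2001}, and \citet{juma2009} prove related query bounds for polynomial summation.

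\medskip
\textbf{Paper Organization.} Section~\ref{sec:formulation} defines the model and Section~\ref{sec:alg} gives the algorithm. The two theorems and their consequences are in Section~\ref{sec:results}. Section~\ref{sec:sketch} outlines the proof of the upper bound and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Problem Formulation}\label{sec:formulation}

We use one model for finite-depth and discounted recursions. Inequalities between functions are pointwise, $\|\cdot\|$ is the supremum norm, logarithms are natural, and $\sgn 0=1$. We write $\clip(x,a)$ for the projection of $x$ onto $[-a,a]$.

\subsection{Nested Expectations}

Let $\mathcal S$ be a measurable space and let $P$ be a substochastic kernel on it. Write $Pg(s)=\int g(s')P(ds'\mid s)$. The chain terminates at $s$ with probability $1-P1(s)$. We assume that its expected lifetime is at most $H$:
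\begin{equation}\label{eq:life}
\sum_{t\ge0}P^t1\le H .
\end{equation}
This holds if $\mathcal S$ has $H$ layers, $P$ maps each layer to the next, and $P$ vanishes on the last. It also holds with $H=1/(1-\gamma)$ if $P$ is $\gamma$ times a Markov kernel. A state may contain the whole history, so the Markov property is no restriction.

Each state has a link $\phi_s:\mathbb R\to[-1,1]$, jointly measurable in $s$ and its argument, such that
\[
|\phi_s(q)-\phi_s(q')|\le|q-q'| .
\]
The \emph{nested expectation} is the bounded solution of
\begin{equation}\label{eq:V}
V(s)=\phi_s\big(PV(s)\big).
\end{equation}
It exists because the successive differences of the Picard iterates started at $0$ are bounded by $P^t1$. It is unique because two bounded solutions differ by at most a constant times $P^t1$, for every $t$. Table~\ref{tab} lists examples.

\begin{table}[t]
\caption{Examples of links, before scaling and clipping to $[-1,1]$.}\label{tab}
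\begin{center}\small
\renewcommand\arraystretch{1.25}
\begin{tabular}{llcc}
\hline
Problem & Link $\phi_s(q)$ & Monotone & Convex\\
\hline
Optimal stopping & $\max\{z(s),q\}$ & yes & yes\\
Dynkin game & $\min\{z^+(s),\max\{z^-(s),q\}\}$ & yes & no\\
MDP with two endogenous states & see \eqref{eq:two} & no & no\\
Repeatedly nested expectation & $g_h(y_1,\dots,y_h,q)$ & no & no\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Simulator Access}

An algorithm is given $H$, an accuracy $\eps\in(0,1)$ and an initial state $s_1$. A simulator call at a state $s$ that it has already seen returns either an independent successor drawn from $P(\cdot\mid s)$ or a termination signal. The link of a state becomes known when that state is seen. The goal is to estimate $V(s_1)$ with few calls.

In the \emph{$n$-dimensional} version of the problem, $\phi_s$ maps $\mathbb R^n$ to $[-1,1]^n$ and is $1$-Lipschitz in the maximum norm. The kernel $P$ acts on each coordinate.

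\section{The Thinned Newton Algorithm}\label{sec:alg}

We first smooth the links. Let $\xi$ have the Laplace density $e^{-|x|}/2$. For $\delta>0$ put
\begin{equation}\label{eq:smooth}
f_s(q,\delta)=E\,\phi_s(q+\delta\xi),\qquad
J_s(q,\delta)=\partial_qf_s(q,\delta),\qquad
p_s(q,\delta)=\max\Big\{1-|J_s(q,\delta)|,\ \frac1H\Big\}.
\end{equation}
Thus $J_s\in[-1,1]$ is the weight in the change of measure, and $p_s$ is the lost mass, floored at $1/H$. We drop the subscript $s$ when the state is fixed.

The constants and the smoothing scales are
\begin{gather*}
\theta=10^{-2},\qquad \eta=10^{-7},\qquad N=\eta^{-4},\qquad L=3+\log H,\\
\ell(\delta)=3+\min\{1/\delta,\log H\},\qquad
\delta_1=200,\qquad
\delta_{k+1}=\delta_k\exp\Big(-\frac{\theta}{8\ell(\delta_k)}\Big).
\end{gather*}

Algorithm~\ref{alg} writes $V$ as a sum of corrections $B_1+B_2+\cdots$. The procedure $\Roll_k(s)$ samples $B_k(s)$, and $\Next_k(s)$ samples $PB_k(s)$. At each state of a rollout, $\Trial_k$ either lets the rollout pass with a sign $\lambda=\pm1$, or absorbs it ($\lambda=0$) with a value $v$. Every call uses fresh randomness.

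\begin{algorithm}[t]
\caption{The Thinned Newton Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Procedure} $\Trial_k(s)$:
\STATE Draw $u$ uniformly from $(0,1)$ and set $\hat q_1=0$.
\FOR{$j=1,\dots,k-1$}
\STATE If $u>16^{k-j}p_s(\hat q_j,\delta_j)$, return $(\sgn J_s(\hat q_j,\delta_j),\,0)$. \hfill\emph{(early exit)}
\STATE Let $\hat b_j$ be the average of $N^{k-j}$ calls of $\Next_j(s)$, and set $\hat q_{j+1}=\hat q_j+\hat b_j$.
\ENDFOR
\STATE Set $\hat\pi=\max\{1-|J_s(\hat q_k,\delta_k)|,\ \theta/H\}$.
\STATE If $u>\hat\pi$, return $(\sgn J_s(\hat q_k,\delta_k),\,0)$. \hfill\emph{(final test)}
\STATE For $j<k$, let $\hat B_j$ be the average of $v+\lambda\hat b_j$ over $\lceil N^{k-j}/\hat\pi\rceil$ outputs $(\lambda,v)$ of $\Trial_j(s)$.
\STATE Set $\hat\rho=f_s(\hat q_k,\delta_k)-\sum_{j<k}\hat B_j$ and return $(0,\ \clip(\hat\rho/\hat\pi,\,2\delta_k))$.
\medskip
\STATE {\bfseries Procedure} $\Roll_k(s)$: Let $(\lambda,v)=\Trial_k(s)$. Return $v$ if $\lambda=0$, and $\lambda\cdot\Next_k(s)$ otherwise.
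\medskip
\STATE {\bfseries Procedure} $\Next_k(s)$: Call the simulator at $s$. Return $0$ on termination, and $\Roll_k(s')$ if the successor is $s'$.
\medskip
\STATE {\bfseries Output:} Let $K$ be the first index with $\delta_K\le\eps/(48L)$. For each $k\le K$, average $\lceil 800^2K/\eps^2\rceil$ calls of $\Roll_k(s_1)$. Return the sum $\hat V$ of these $K$ averages.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The early exits rarely change the result of a trial. They save work: where a link is close to an isometry, a coarse estimate already shows that the rollout will pass, and with which sign. Without them, each level would call the previous level at up to $H$ states.
\end{remark}

\begin{remark}
The integrals in \eqref{eq:smooth} are no computational obstacle. Replace each link by its piecewise linear interpolant on a grid of mesh at most $\eps/H$ in $[-1,1]$, extended by constants. By \eqref{eq:life}, this changes $V$ by at most $\eps$. The functions $f$ and $J$ are then explicit sums of $O(H/\eps)$ terms.
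\end{remark}

\section{Main Results}\label{sec:results}

We begin with the upper bound. The \emph{cost} of a run is the number of simulator calls plus the number of evaluations of the pair $(f,J)$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ with the following property. For every kernel satisfying \eqref{eq:life}, all $1$-Lipschitz links $\phi_s:\mathbb R\to[-1,1]$ and every $\eps\in(0,1)$, Algorithm~\ref{alg} satisfies
\[
E\big(\hat V-V(s_1)\big)^2\le\eps^2,
\]
and its expected cost is at most
\[
(2/\eps)^{c\log 2H}=(2H)^{c\log(2/\eps)} .
\]
\end{theorem}

The proof is outlined in Section~\ref{sec:sketch} and completed in Appendix~\ref{app:upper}. The next theorem, proved in Appendix~\ref{app:lower}, shows that no such bound holds for vectors.

\begin{theorem}\label{thm:lower}
Let $H\ge2$ and let $M\ge3$ be a prime. There is a family of $M^2$-dimensional problems with $H$ layers, sharing their kernel and their nonterminal links, with the following property. Suppose that, on every problem of the family, an algorithm estimates the first coordinate of $V(s_1)$ with error less than
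\[
\frac12\Big(1-\frac1{M-1}\Big)^{H-1}
\]
with probability at least $2/3$. Then on some problem of the family it makes at least $2^{H-1}/3$ simulator calls in expectation.

In particular, accuracy $1/4$ requires $2^{H-1}/3$ calls in some dimension $n\le16H^2$.
\end{theorem}

\subsection{Examples and Comparisons to Related Work}\label{sec:examples}

\subsubsection{Repeatedly Nested Expectations}

Let $V_h=g_h(Y_1,\dots,Y_h,E[V_{h+1}\mid Y_1,\dots,Y_h])$ for $h\le H$, with $V_{H+1}=0$. Suppose that $|g_h|\le1$ and that $g_h$ is $L_h$-Lipschitz in its last argument, where $L_h>0$. Put $\Pi_h=\prod_{i<h}L_i$ and $\Gamma=\max_{h\le H}\Pi_h$. The variables $\Pi_hV_h/\Gamma$ satisfy \eqref{eq:V} with the links
\[
q\mapsto (\Pi_h/\Gamma)\,g_h(y_1,\dots,y_h,\Gamma q/\Pi_{h+1}),
\]
which are $1$-Lipschitz and bounded by one. The cost is therefore $(2\Gamma/\eps)^{c\log 2H}$.

When $\Gamma$ and $1/\eps$ are polynomial in $H$, this is $\exp(O(\log^2H))$. The bounds of \citet{rainforth2018} and \citet{syed2023} are $\exp(\Omega(H))$ in the same regime.

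\subsubsection{Stopping Games and Discounted Equations}

The value of a Dynkin game with $H$ dates and payoffs in $[0,1]$ satisfies \eqref{eq:V} with the second link of Table~\ref{tab}. It can thus be estimated at cost $(2H)^{c\log(2/\eps)}$, for any underlying process that can be simulated. The bound of \citet{chen2026} covers the one-player case only. Corollary~2 of their preprint gives the cost $\exp(O(\eps^{-2}))H^{O(1/\eps)}$.

For a discount factor $\gamma$, the exponent of $1/\eps$ in Theorem~\ref{thm:upper} is $O(\log\frac2{1-\gamma})$. In the analysis of \citet{beck2023}, each Picard step multiplies the cost by at least a constant and reduces the error bound by at best the factor $\gamma$. This gives an exponent of order at least $1/(1-\gamma)$. Their method also covers general MDPs, which ours does not.

\subsubsection{MDPs with Exogenous Inputs}

In this model \citep{sinclair2023}, an exogenous state $s$ evolves for $H$ steps regardless of the actions. The agent controls only an endogenous state $i$ from a finite set, and collects rewards $r(s,i,a)\in[0,1]$ from finitely many actions.

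\begin{itemize}
\item Upper bound. Let $i\in\{0,1\}$. Suppose that action $a$ leads to $i'=1$ with probability $t(s,i,a)$, independently of the next exogenous state. The difference $W$ of the two optimal values satisfies $W=\psi_s(PW)$, where
\begin{equation}\label{eq:two}
\psi_s(q)=\max_a\{r(s,1,a)+t(s,1,a)q\}-\max_a\{r(s,0,a)+t(s,0,a)q\}.
\end{equation}
Both maxima have slopes in $[0,1]$, so $\psi_s$ is $1$-Lipschitz. Since $|W|\le H$, Theorem~\ref{thm:upper} applies to $W/H$. It also estimates $PW(s)/H$, if we start from a copy of $s$ with the link $\clip(q,1)$.

An action that is greedy for an estimate $\hat q$ loses at most $|\hat q-PW(s)|$ in optimal action value. Estimating $PW$ to accuracy $\eps/H$ at every step therefore gives an $\eps$-optimal policy. Its cost is $(2H^2/\eps)^{c\log2H}$ per decision, with no limit on the number of switches.

\item Lower bound. The problems in Theorem~\ref{thm:lower} are the Bellman equations of such MDPs, with deterministic endogenous transitions and total reward in $[0,1]$. With at most $16H^2$ endogenous states, estimating the optimal value to accuracy $1/4$ can therefore require $2^{H-1}/3$ calls.
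\end{itemize}

\subsection{Discussions on tightness of our bounds}

Theorem~\ref{thm:upper} is quasi-polynomial. We do not prove a bound that is polynomial in $H$ and $1/\eps$ jointly. The factor $\log H$ in the exponent comes from the bias of smoothing. If every link is $\max\{0,q\}$, then $V=0$, but the smoothed recursion $q\mapsto q+(\delta/2)e^{-q/\delta}$ reaches order $\delta\log H$ after $H$ steps. Halving $\delta$ then takes about $\log H$ Newton steps of size $\delta$.

The constant $c$ is very large, so the theorem is a statement about complexity and not a practical method. For fixed $H$ and $\eps\to0$, the estimator of \citet{syed2023} has the better exponent.

Theorem~\ref{thm:lower} also says something about a fixed dimension $n=M^2$. Taking $H$ of order $M\log(1/\eps)$ gives the lower bound $\eps^{-\Omega(\sqrt n)}$ for small $\eps$. So the exponent of any polynomial bound in dimension $n$ must grow polynomially with $n$. Our proof fails for vectors because a maximum of two coordinates bends without losing mass: it only moves weight from one coordinate to the other.

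\section{Proof Sketch of Theorem~\ref{thm:upper}}\label{sec:sketch}

Let $A_{k-1}=B_1+\dots+B_{k-1}$ be the current approximation. Its residual in the equation smoothed at scale $\delta_k$ is $\rho_k=f(PA_{k-1},\delta_k)-A_{k-1}$. Write $J_k$ and $p_k$ for the values of $J$ and $p$ at $(PA_{k-1},\delta_k)$. We maintain the pointwise bound $|\rho_k|\le\theta\delta_kp_k$.

\medskip
\noindent\textbf{Step 1: Change of measure.} Up to small errors, the next correction solves $B_k=\rho_k+J_kPB_k$. Unrolling this equation along the chain gives
\[
B_k(s_1)\approx E\sum_{t\ge1}J_k(s_1)\cdots J_k(s_{t-1})\,\rho_k(s_t).
\]
The sum $\sum_t|J_k(s_1)\cdots J_k(s_{t-1})|\,(1-|J_k(s_t)|)$ telescopes and is at most one. Hence $\|B_k\|\le3\theta\delta_k$, with no factor $H$.

\medskip
\noindent\textbf{Step 2: Bounding the new residual.} Laplace smoothing gives $|\partial_qJ|\le p/\delta$. The linearization therefore leaves a residual of order $\theta^2\delta_kp_k$. This makes room to lower the smoothing scale by a relative amount of order $\theta/\ell(\delta_k)$, because $|\partial_\delta f|\le\ell(\delta)p$.

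\medskip
\noindent\textbf{Step 3: Bounding the cost.} The rates $p_k$ change by at most a factor of two between levels. A trial at level $k$ therefore consults level $j$ with probability $O(32^{k-j}p_k)$. By induction, its expected cost is at most $C^kp_k$. It absorbs the rollout with probability of order $p_k$, so a whole rollout costs $O(C^k)$. Finally, $K=O(\log(2H)\log(2/\eps))$.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that real-valued nested expectations with $1$-Lipschitz links do not require a cost exponential in their depth, and that vector-valued ones of polynomial dimension do. Two questions remain. One is whether arbitrary real-valued links admit a fully polynomial algorithm. The other is whether Theorem~\ref{thm:upper} extends to every fixed dimension.

\begin{thebibliography}{99}\small

\bibitem[Bach(2010)]{bach2010}
Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics} 4.

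\bibitem[Beck et al.(2023)]{beck2023}
Beck, C., A. Jentzen, K. Kleinberg, and T. Kruse (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

\bibitem[Cetin et al.(2025)]{cetin2025}
Cetin, S., Y. Chen, and D. A. Goldberg (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

\bibitem[Chen and Goldberg(2026)]{chen2026}
Chen, Y. and D. A. Goldberg (2026). Polynomial-time algorithm for optimal stopping with fixed accuracy. \emph{Stochastic Systems}. Preprint: Beating the curse of dimensionality in options pricing and optimal stopping, arXiv:1807.02227.

\bibitem[Devroye(1986)]{devroye1986}
Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.

\bibitem[Grill et al.(2019)]{grill2019}
Grill, J.-B., O. Darwiche Domingues, P. M\'enard, R. Munos, and M. Valko (2019). Planning in entropy-regularized Markov decision processes and games. In \emph{NeurIPS}.

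\bibitem[Halton(1962)]{halton1962}
Halton, J. H. (1962). Sequential Monte Carlo. \emph{Proceedings of the Cambridge Philosophical Society} 58.

\bibitem[Juma et al.(2009)]{juma2009}
Juma, A., V. Kabanets, C. Rackoff, and A. Shpilka (2009). The black-box query complexity of polynomial summation. \emph{Computational Complexity} 18.

\bibitem[Kearns et al.(2002)]{kearns2002}
Kearns, M., Y. Mansour, and A. Y. Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49.

\bibitem[Lund et al.(1992)]{lund1992}
Lund, C., L. Fortnow, H. Karloff, and N. Nisan (1992). Algebraic methods for interactive proof systems. \emph{Journal of the ACM} 39.

\bibitem[Mossel(2001)]{mossel2001}
Mossel, E. (2001). Reconstruction on trees: beating the second eigenvalue. \emph{Annals of Applied Probability} 11.

\bibitem[Nesterov and Nemirovskii(1994)]{nesterov1994}
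Nesterov, Y. and A. Nemirovskii (1994). \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.

\bibitem[Rainforth et al.(2018)]{rainforth2018}
Rainforth, T., R. Cornish, H. Yang, A. Warrington, and F. Wood (2018). On nesting Monte Carlo estimators. In \emph{ICML}.

\bibitem[Shamir(1979)]{shamir1979}
Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM} 22.

\bibitem[Sinclair et al.(2023)]{sinclair2023}
Sinclair, S. R., et al. (2023). Hindsight learning for MDPs with exogenous inputs. In \emph{ICML}.

\bibitem[Syed and Wang(2023)]{syed2023}
Syed, Y. and G. Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In \emph{ICML}.

\bibitem[Xu et al.(2023)]{xu2023}
Xu, W., X. Gao, and X. He (2023). Regret bounds for Markov decision processes with recursive optimized certainty equivalents. arXiv:2301.12601.

\end{thebibliography}

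\appendix

\section{Preliminary Lemmas}

The first lemma bounds a linear recursion under a signed change of measure. It plays the role that the bound on products of Radon--Nikodym derivatives plays in \citet{xu2023}.

\begin{lemma}\label{lem:linear}
Let $\Lambda,r,B$ be bounded measurable functions with $|\Lambda|\le1$ and $B=r+\Lambda PB$. If $|r|\le\alpha(1-|\Lambda|+1/H)$, then $\|B\|\le2\alpha$.
\end{lemma}

\begin{proof}
Define the kernel $Q$ by $Qg=|\Lambda|\,Pg$. Then $|B|\le|r|+Q|B|$, and $Q^t1\le P^t1\to0$ by \eqref{eq:life}. Hence $|B|\le\sum_{t\ge0}Q^t|r|$. Since $1-|\Lambda|\le1-Q1$,
\[
|B|\le\alpha\sum_{t\ge0}\big(Q^t1-Q^{t+1}1\big)+\frac\alpha H\sum_{t\ge0}P^t1\le2\alpha.\qedhere
\]
\end{proof}

The next two lemmas concern a single link. They show that the lost mass controls how the smoothed link varies.

\begin{lemma}\label{lem:smooth}
For all $q\in\mathbb R$ and $\delta>0$,
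\[
|J|\le\frac1\delta,\qquad
|\partial_qJ|\le\frac p\delta,\qquad
|\partial_\delta f|\le\ell(\delta)\,p,\qquad
|\partial_\delta J|\le\frac{\ell(\delta)\,p}\delta .
\]
\end{lemma}

\begin{proof}
The derivative $\phi'$ exists almost everywhere, and $J=E\phi'(q+\delta\xi)$. Differentiating the Laplace density instead gives $J=E[\phi(q+\delta\xi)\sgn\xi]/\delta$. This proves the first bound.

Fix $(q,\delta)$. Put $\sigma=\sgn J$ and $G=1-\sigma\phi'(q+\delta\xi)$. Then $0\le G\le2$ and $EG=1-|J|\le p$. We differentiate the density for $J$ and the integrand for $f$. Since $\sgn\xi$, $\xi$ and $|\xi|-1$ have mean zero, we obtain
\begin{equation}\label{eq:derivs}
\partial_qJ=-\frac\sigma\delta E[G\sgn\xi],\qquad
\partial_\delta f=-\sigma E[G\xi],\qquad
\partial_\delta J=-\frac\sigma\delta E[G(|\xi|-1)].
\end{equation}
The second bound follows. The last two follow once we show that $E[G|\xi|]\le\ell(\delta)p$, because $|E[G(|\xi|-1)]|\le\max\{E[G|\xi|],EG\}$.

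As $|\phi|\le1$, the integral of $1-\sigma\phi'$ over $[q-1-\delta,q+1+\delta]$ is at least $2\delta$. On this interval the density of $q+\delta\xi$ is at least $e^{-1-1/\delta}/(2\delta)$. Thus $p\ge EG\ge e^{-1-1/\delta}$, and so $\log(1/p)\le\min\{1+1/\delta,\log H\}$. With $t=\log(2/p)$,
\[
E[G|\xi|]\le t\,EG+2E(|\xi|-t)_+\le tp+2e^{-t}=p\big(1+\log2+\log(1/p)\big)\le\ell(\delta)p.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\delta/2\le\delta'\le\delta$, and put $d=|q'-q|/\delta+2\ell(\delta)\log(\delta/\delta')$. Then
\[
e^{-d}\le\frac{p(q',\delta')}{p(q,\delta)}\le e^d,\qquad
|J(q',\delta')-J(q,\delta)|\le(e^d-1)\,p(q,\delta).
\]
\end{lemma}

\begin{proof}
Move first from $(q,\delta)$ to $(q',\delta)$ and then to $(q',\delta')$. Parametrize the path by the accumulated value of $d$. On the second segment $\ell$ is at most $2\ell(\delta)$. By Lemma~\ref{lem:smooth}, $J$ moves at speed at most $p$ along the whole path. So does $p$, which is a $1$-Lipschitz function of $J$. Hence $\log p$ moves at speed at most one. This is the first claim, and integrating the speed of $J$ gives the second.
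\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Lemmas~\ref{lem:newton} and~\ref{lem:trial} are the two halves of an induction on the level. Lemma~\ref{lem:cost} bounds the cost.

\subsection{Preparations for the Proof of Theorem~\ref{thm:upper}}

A trial calls only procedures of lower levels, and the chain terminates almost surely. So every procedure halts almost surely. The outputs of $\Roll_k$ and $\Next_k$ lie in $[-2\delta_k,2\delta_k]$.

For the output $(\lambda,v)$ of $\Trial_k(s)$, define
\[
\Lambda_k(s)=E\lambda,\qquad r_k(s)=Ev,\qquad \pi_k(s)=\Pr(\lambda=0).
\]
Let $B_k(s)=E\,\Roll_k(s)$ and $b_k(s)=E\,\Next_k(s)$. Since $v=0$ whenever $\lambda\ne0$, we have the exact identities
\begin{equation}\label{eq:B}
b_k=PB_k,\qquad B_k=r_k+\Lambda_kb_k .
\end{equation}
Set $A_0=0$ and
\begin{gather*}
A_k=\sum_{j\le k}B_j,\qquad q_k=PA_{k-1}=\sum_{j<k}b_j,\\
J_k=J(q_k,\delta_k),\qquad p_k=p(q_k,\delta_k),\qquad \rho_k=f(q_k,\delta_k)-A_{k-1}.
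\end{gather*}
All of these are deterministic functions of the state. We prove the following for every $k\ge1$:
\begin{align}
&|\rho_k|\le\theta\delta_kp_k,\label{eq:N1}\\
&|\Lambda_k-J_k|\le2\theta p_k,\qquad |r_k-\rho_k|\le\theta^2\delta_kp_k,\label{eq:N2}\\
&p_k/2\le p_{k+1}\le2p_k,\qquad |J_{k+1}-J_k|\le p_k.\label{eq:N3}
\end{align}

\begin{lemma}[Newton step]\label{lem:newton}
Suppose that \eqref{eq:N1} and \eqref{eq:N2} hold at level $k$. Then $\|B_k\|\le3\theta\delta_k$, \eqref{eq:N3} holds at level $k$, and \eqref{eq:N1} holds at level $k+1$.
\end{lemma}

\begin{proof}
By \eqref{eq:N2}, $p_k\le1-|J_k|+1/H\le1-|\Lambda_k|+2\theta p_k+1/H$. Therefore
\[
|r_k|\le(\theta+\theta^2)\delta_kp_k\le\frac{\theta+\theta^2}{1-2\theta}\,\delta_k\Big(1-|\Lambda_k|+\frac1H\Big).
\]
Lemma~\ref{lem:linear} and \eqref{eq:B} give $\|B_k\|\le3\theta\delta_k$. Hence $|q_{k+1}-q_k|=|b_k|\le3\theta\delta_k$.

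Let $q$ lie between $q_k$ and $q_{k+1}$, and let $\delta\in[\delta_{k+1},\delta_k]$. Lemma~\ref{lem:stable} applies to $(q_k,\delta_k)$ and $(q,\delta)$ with $d\le3\theta+\theta/4$, so that $e^d-1\le4\theta$. Thus
\begin{equation}\label{eq:box}
|J(q,\delta)-J_k|\le4\theta p_k,\qquad 0.96\,p_k\le p(q,\delta)\le1.04\,p_k .
\end{equation}
This implies \eqref{eq:N3}.

By \eqref{eq:B}, the new residual is
\[
\rho_{k+1}=\big[f(q_{k+1},\delta_{k+1})-f(q_{k+1},\delta_k)\big]
+\big[f(q_k+b_k,\delta_k)-f(q_k,\delta_k)-\Lambda_kb_k\big]
+\big[\rho_k-r_k\big].
\]
We bound the three brackets in absolute value. By Lemma~\ref{lem:smooth} and \eqref{eq:box}, the first is at most
\[
2\ell(\delta_k)\cdot1.04\,p_k\cdot(\delta_k-\delta_{k+1})\le0.26\,\theta\delta_kp_k .
\]
By \eqref{eq:box} and \eqref{eq:N2}, the second is at most $6\theta p_k|b_k|\le0.18\,\theta\delta_kp_k$. The third is at most $0.01\,\theta\delta_kp_k$. Since $\delta_{k+1}p_{k+1}\ge\delta_kp_k/2$, their sum is at most $\theta\delta_{k+1}p_{k+1}$.
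\end{proof}

\begin{lemma}[Accuracy of a trial]\label{lem:trial}
Suppose that \eqref{eq:N1} holds at level $k$, and that \eqref{eq:N2} and \eqref{eq:N3} hold at all levels $j<k$. Then \eqref{eq:N2} holds at level $k$, and $\pi_k\ge\theta p_k/4$. Moreover, $\Trial_k$ computes $\hat b_j$ with probability at most $3\cdot32^{k-j}p_k$.
\end{lemma}

\begin{proof}
Fix the state. Throughout the proof, $m$ stands for $k-j$. By \eqref{eq:N3} and the choice of the scales,
\begin{equation}\label{eq:ratios}
2^{-m}p_k\le p_j\le2^mp_k,\qquad \delta_k\le\delta_j\le2^m\delta_k .
\end{equation}

\emph{A modified trial.} For the analysis, draw all of $\hat b_1,\dots,\hat b_{k-1}$ in advance, independently of $u$. Call $\hat b_j$ \emph{bad} if $|\hat b_j-b_j|>\eta^m\delta_k$. By Chebyshev's inequality, this has probability at most
\[
\frac{4\delta_j^2}{N^m\eta^{2m}\delta_k^2}\le4^{m+1}\eta^{2m}\le\eta^m .
\]
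The modified trial replaces each bad $\hat b_j$ by $b_j$ and otherwise runs the same code. We mark its quantities with a tilde, and write $\tilde J_j=J(\tilde q_j,\delta_j)$ and $\tilde p_j=p(\tilde q_j,\delta_j)$. For every $j\le k$ we have $|\tilde q_j-q_j|\le2\eta\delta_j$. Lemma~\ref{lem:stable} then gives
\begin{equation}\label{eq:tilde}
p_j/2\le\tilde p_j\le2p_j,\qquad |\tilde J_j-J_j|\le4\eta p_j,\qquad \theta p_k/2\le\tilde\pi\le2p_k .
\end{equation}
The last pair of bounds uses $\theta\tilde p_k\le\tilde\pi\le\tilde p_k$.

The modified trial uses $\tilde b_j$ only if $u\le16^m\tilde p_j\le2\cdot32^mp_k$. Let $\mathcal E$ be the event that, for some $j<k$, $u\le2\cdot32^mp_k$ and $\hat b_j$ is bad. Then
\begin{equation}\label{eq:E}
\Pr(\mathcal E)\le2p_k\sum_{m\ge1}(32\eta)^m\le128\eta\,p_k .
\end{equation}
Outside $\mathcal E$ no replaced value is ever used, so the two trials can be coupled to run identically. In particular, the real trial computes $\hat b_j$ with probability at most $2\cdot32^mp_k+\Pr(\mathcal E)\le3\cdot32^mp_k$.

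\emph{Early exits do not change the modified output.} Suppose that the modified trial exits early at $j<k$, so that $16^m\tilde p_j<u<1$. By \eqref{eq:ratios} and \eqref{eq:tilde},
\[
u>16^m2^{-m-1}p_k\ge4p_k>\tilde\pi .
\]
So the final test would also have let the rollout pass. Furthermore, by \eqref{eq:N3},
\[
|\tilde J_j-\tilde J_k|\le4\eta p_j+\sum_{i=j}^{k-1}p_i+4\eta p_k\le2^{m+1}p_j\le2^{m+2}\tilde p_j\le\frac12,
\]
while $|\tilde J_j|\ge1-\tilde p_j>1/2$. The two signs therefore agree. Consequently, the modified output $(\tilde\lambda,\tilde v)$ is $(\sgn\tilde J_k,0)$ if $u>\tilde\pi$, and $(0,\clip(\tilde\rho/\tilde\pi,2\delta_k))$ otherwise.

\emph{The weight.} Condition on $\tilde b_1,\dots,\tilde b_{k-1}$. The mean of $\tilde\lambda$ is $(1-\tilde\pi)\sgn\tilde J_k$. It differs from $\tilde J_k$ by at most $\theta/H\le\theta p_k$. Removing the conditioning and using \eqref{eq:tilde} and \eqref{eq:E}, we get
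\begin{align*}
|\Lambda_k-J_k|&\le(\theta+4\eta)p_k+2\Pr(\mathcal E)\le2\theta p_k,\\
\pi_k&\ge\theta p_k/2-\Pr(\mathcal E)\ge\theta p_k/4 .
\end{align*}

\emph{The value.} Condition again on $\tilde b_1,\dots,\tilde b_{k-1}$. The samples that define $\tilde\rho$ are independent of $u$, so the mean of $\tilde v$ is $E\clip(\tilde\rho,2\delta_k\tilde\pi)$. By \eqref{eq:N1} and \eqref{eq:tilde}, $|\rho_k|\le2\delta_k\tilde\pi$. Clipping therefore does not increase the distance to $\rho_k$, and $|E\tilde v-\rho_k|\le E|\tilde\rho-\rho_k|$.

Let $\bar J$ be the average of $J(\cdot,\delta_k)$ between $q_k$ and $\tilde q_k$. By \eqref{eq:B}, $E\tilde B_j=r_j+\Lambda_j\tilde b_j=B_j+\Lambda_j(\tilde b_j-b_j)$. Hence
\begin{equation}\label{eq:split}
\tilde\rho-\rho_k=\sum_{j<k}(\bar J-\Lambda_j)(\tilde b_j-b_j)-\sum_{j<k}\big(\tilde B_j-E\tilde B_j\big).
\end{equation}
In the first sum, Lemma~\ref{lem:stable}, \eqref{eq:N2}, \eqref{eq:N3} and \eqref{eq:ratios} give
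\[
|\bar J-\Lambda_j|\le4\eta p_k+\sum_{i=j}^{k-1}p_i+2\theta p_j\le2^{m+2}p_k .
\]
That sum is therefore at most $4\delta_kp_k\sum_{m\ge1}(2\eta)^m\le16\eta\delta_kp_k$ in absolute value.

For the second sum, let $(\lambda,v)$ be an output of $\Trial_j$. By \eqref{eq:N2}, $1-|\Lambda_j|\le1.02\,p_j$. Also $\pi_j\le1-|\Lambda_j|$. Thus
\[
Ev^2\le4\delta_j^2\cdot1.02\,p_j,\qquad \operatorname{Var}\lambda\le1-\Lambda_j^2\le2.04\,p_j .
\]
Since $|\tilde b_j|\le2\delta_j$, the standard deviation of $v+\lambda\tilde b_j$ is at most $5\delta_j\sqrt{p_j}$. By \eqref{eq:ratios} and \eqref{eq:tilde}, the standard deviation of $\tilde B_j$ is at most
\[
5\delta_j\sqrt{p_j\tilde\pi/N^m}\le5\sqrt2\,(8/N)^{m/2}\delta_kp_k\le8\eta^m\delta_kp_k .
\]
So the second sum in \eqref{eq:split} has expected absolute value at most $16\eta\delta_kp_k$.

The real and modified values differ by at most $4\delta_k$, and only on $\mathcal E$. We conclude that
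\[
|r_k-\rho_k|\le32\eta\delta_kp_k+4\delta_k\Pr(\mathcal E)\le544\eta\,\delta_kp_k\le\theta^2\delta_kp_k.\qedhere
\]
\end{proof}

The induction starts at $k=1$. Lemma~\ref{lem:smooth} gives $|J_1|\le1/200$, so $p_1\ge1/2$ and $|\rho_1|\le1\le\theta\delta_1p_1$. Applying Lemmas~\ref{lem:trial} and~\ref{lem:newton} alternately shows that their conclusions hold at every level. In particular, $p_k\ge2^{-k}$.

\begin{lemma}[Cost]\label{lem:cost}
Let $C=10^5N$. For all $k$ and $s$, the expected cost of $\Trial_k(s)$ is at most $C^kp_k(s)$. The expected costs of $\Roll_k(s)$ and $\Next_k(s)$ are at most $801\,C^k$.
\end{lemma}

\begin{proof}
Assume the claims at all levels $j<k$, and again write $m=k-j$. The cost of $\Trial_k(s)$ has three parts.
\begin{itemize}
\item It evaluates $(f,J)$ at no more than $k\le4^kp_k$ points.
\item Whether it computes $\hat b_j$ is decided before the samples for $\hat b_j$ are drawn. By Lemma~\ref{lem:trial}, the expected cost of $\hat b_j$ is at most $3\cdot32^mp_k\cdot N^m\cdot801\,C^j$.
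\item Given $\hat b_1,\dots,\hat b_{k-1}$, drawn in advance, it computes $\hat B_j$ with probability at most $\hat\pi$. It then runs at most $2N^m/\hat\pi$ trials of level $j$. The expected cost of $\hat B_j$ is therefore at most $2N^mC^jp_j\le2(2N)^mC^jp_k$.
\end{itemize}
The total is at most
\[
4^kp_k+2405\,C^kp_k\sum_{m\ge1}(32N/C)^m\le(4^k+0.78\,C^k)p_k\le C^kp_k .
\]

Now consider $\Roll_k$. At each visited state it runs one trial and makes at most one simulator call. The expected cost there is at most $(C^k+2^k)p_k\le800\,C^k\pi_k$, by Lemma~\ref{lem:trial}. The expected sum of $\pi_k$ over the visited states is the probability that the rollout is absorbed, which is at most one. So $\Roll_k$ costs at most $800\,C^k$ in expectation. The procedure $\Next_k$ adds one simulator call.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Bias.} Since $\ell\le L$, each scale is at most $e^{-\theta/(8L)}$ times the previous one. By Lemma~\ref{lem:newton}, $A_k$ converges uniformly to a bounded function $A$. We have $|f(q,\delta)-\phi(q)|\le\delta$, and $\|\rho_k\|\to0$ by \eqref{eq:N1}. Hence $A=\phi(PA)$, and so $A=V$. Therefore
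\[
\|V-A_K\|\le3\theta\sum_{k>K}\delta_k\le\frac{3\theta\delta_K}{e^{\theta/(8L)}-1}\le24L\delta_K\le\frac\eps2 .
\]

\emph{Variance.} The estimate $\hat V$ has mean $A_K(s_1)$. Every rollout is bounded by $2\delta_1=400$, so $\operatorname{Var}\hat V\le\eps^2/4$. Together with the bias bound, this proves the error guarantee.

\emph{Number of levels.} Put $\beta_k=1/\delta_k$ and consider three ranges.
\begin{itemize}
\item While $\beta_k\le1$, we have $\ell(\delta_k)\le4$. This lasts $O(1)$ levels.
\item While $1\le\beta_k\le L$, we have $\beta_{k+1}-\beta_k\ge\theta\beta_k/(8(3+\beta_k))\ge\theta/32$. This lasts $O(L)$ levels.
\item Afterwards $\beta_k$ grows by a factor of at least $e^{\theta/(8L)}$ per level. It reaches $48L/\eps$ within $O(L\log(2/\eps))$ further levels.
\end{itemize}
Thus $K=O(\log(2H)\log(2/\eps))$. By Lemma~\ref{lem:cost}, the expected cost is at most
\[
K\,\lceil800^2K/\eps^2\rceil\cdot801\,C^K\le\exp\big(c\log(2H)\log(2/\eps)\big)
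\]
for an absolute constant $c$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $\mathbb F$ be the field with $M$ elements, and put $\Delta=(1-\frac1{M-1})^{H-1}$.

\begin{itemize}
\item \textbf{Step 1: Constructing the instances.}

A state of layer $h$ is a word of $h-1$ nonzero elements of $\mathbb F$. The root $s_1$ is the empty word. The kernel appends a uniformly random nonzero element $x$, and we write $sx$ for the result. The states of layer $H$ are the leaves.

The $M^2$ coordinates are indexed by the affine maps $g:\mathbb F\to\mathbb F$. The \emph{claim} of $g$ at a state is
\[
\chi(s_1,g)=0,\qquad \chi(sx,g)=g(x).
\]
An instance is specified by a label $y(s)\in\mathbb F$ for each leaf. Its recursion is
\[
V(s,g)=
\begin{cases}
\max\{PV(s,g'):\ g'(0)=\chi(s,g)\}, & s\text{ not a leaf},\\
1\{\chi(s,g)=y(s)\}, & s\text{ a leaf}.
\end{cases}
\]
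These links are $1$-Lipschitz in the maximum norm. All values lie in $[0,1]$, so clipping the links has no effect. All coordinates of $V(s_1)$ are equal. The recursion is the Bellman equation of an MDP with exogenous state $s$ and endogenous state $g$, in which the action is the slope of $g'$.

For $i\in\{0,1\}$, define a distribution $\mathcal D_i$ on instances by labeling the whole tree. Set $y(s_1)=i$. At each state $s$ that is not a leaf, draw an independent uniform slope $a_s\in\mathbb F$, and set
\[
g_s(x)=y(s)+a_sx,\qquad y(sx)=g_s(x).
\]
Only the labels of the leaves are part of the instance.

\item \textbf{Step 2: Separating the values.}

Let $s$ be in layer $h$. We claim that $V(s,g)=1$ if $\chi(s,g)=y(s)$, and that otherwise
\[
V(s,g)\le1-\Big(1-\frac1{M-1}\Big)^{H-h}.
\]
This is true at the leaves, and we proceed by backward induction. If $\chi(s,g)=y(s)$, then $g'=g_s$ is allowed, and its claim equals the label at every child. If $\chi(s,g)\ne y(s)$, then every allowed $g'$ differs from $g_s$. Two distinct affine maps agree at no more than one point. So the claim of $g'$ differs from the label of the child with probability at least $1-1/(M-1)$. This completes the induction.

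The root value is therefore $1$ under $\mathcal D_0$ and at most $1-\Delta$ under $\mathcal D_1$.

\item \textbf{Step 3: Few leaves reveal nothing.}

Let $s$ be in layer $h$, and fix a set of fewer than $2^{H-h}$ leaves below $s$. We claim that the joint law of their labels, given $y(s)$, does not depend on $y(s)$.

For $h=H$ the set is empty. For $h<H$, at most one child of $s$ has $2^{H-h-1}$ or more of these leaves in its subtree. Given the labels of the children, their subtrees are independent. By induction, the chosen leaves below each of the other children have a law that does not depend on that child's label. If the exceptional child $sx$ exists, its label $y(s)+a_sx$ is uniform for every value of $y(s)$, because $x\ne0$. This proves the claim.

\item \textbf{Step 4: Bounding the number of calls.}

A simulator call reveals at most one leaf label. We may therefore give the algorithm the kernel and all nonterminal links, and let it read any leaf label at the price of one call.

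Fix its internal randomness. The probability of a given transcript with fewer than $2^{H-1}$ reads is the probability that a fixed set of leaves carries given labels. By Step~3, this is the same under $\mathcal D_0$ and $\mathcal D_1$.

Now average over the internal randomness. The probability $\alpha$ of making at least $2^{H-1}$ reads is the same under both distributions, and the two laws of the output are within $\alpha$ in total variation. By Step~2, the output exceeds $1-\Delta/2$ with probability at least $2/3$ under $\mathcal D_0$, and with probability at most $1/3$ under $\mathcal D_1$. Hence $\alpha\ge1/3$, and some instance requires at least $2^{H-1}/3$ calls in expectation.
\end{itemize}

For the last statement of the theorem, Bertrand's postulate gives a prime $M$ with $2H<M\le4H$. Then $M^2\le16H^2$ and $\Delta\ge1-(H-1)/(2H)>1/2$.
\end{proof}

\end{document}
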